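\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tree}{\mathbb{T}_{\mathcal{I}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\treedepth}{depth}

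\begin{document}

\title[$\mathcal{H}$-matrix approximability of inverse BEM matrices]
{A short proof of the $\mathcal{H}$-matrix approximability of inverse
BEM matrices: the simple-layer operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F05; Secondary 65N38, 65F55}

\begin{abstract}
Let $\mathbf V$ be the Galerkin matrix of the Laplace simple-layer operator
for piecewise constants on a quasiuniform, shape regular mesh of the boundary
of a Lipschitz polygon of diameter less than one ($d=2$) or of a Lipschitz
polyhedron ($d=3$). Faustmann, Melenk, and Praetorius proved that
$\mathbf V^{-1}$ can be approximated by $\mathcal H$-matrices: its admissible
blocks have rank-$r$ approximations with error $\exp(-br^{1/(d+1)})$, up to a
power of the matrix size. We give a short proof of their theorem. An
inequality on a single boundary element replaces the discrete regularity
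theory, and a count of linear constraints replaces the iterative construction
of approximation spaces. The proof yields the better exponent $1/d$, also for
the Cholesky factor of $\mathbf V$ in cluster ordering. Combined with a known
determinant argument, it yields the exponent $1/(d-1)$ that had been observed
numerically.
\end{abstract}

\maketitle

\section{Introduction}

The boundary element method (BEM) leads to dense matrices, the model case
being the Galerkin matrix $\bV\in\R^{N\times N}$ of the simple-layer operator
for the Laplacian. Hackbusch's $\cH$-matrices \cite{Hac99,Hac15} store such a
matrix cheaply by using low rank on the blocks that couple well separated
parts of the boundary. Inversion and factorization can be carried out
approximately within this format, but they can only succeed if the exact
inverse and the exact factors are themselves close to $\cH$-matrices. For
piecewise constants on quasiuniform meshes of a polygonal ($d=2$) or
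polyhedral ($d=3$) boundary, this was established by Faustmann, Melenk, and
Praetorius \cite{FMP16}. Their error bound for block rank $r$ decays like
$\exp(-br^{1/(d+1)})$. The aim of this paper is a simpler proof of that
theorem under the same hypotheses.

The proof in \cite{FMP16} adapts a scheme developed for finite element
matrices \cite{BH03,Boe10,FMP15}, in which a Caccioppoli inequality alternates
with coarse-grid approximation on nested boxes. Most of the effort goes into a
Caccioppoli inequality, in a mesh-dependent norm, for the potential of the
Galerkin solution. It requires a corrected Scott--Zhang operator, inverse
estimates in fractional Sobolev norms, liftings, a covering argument, and
superapproximation. The iteration then uses orthogonal projections onto closed
spaces of piecewise harmonic functions. The same scheme underlies the later
results for the hypersingular operator \cite{FMP17} and the fractional
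Laplacian \cite{KM19}, as well as the abstract framework of \cite{FMP22}.

None of these constructions is needed here. From \cite{FMP16} we keep the idea
of studying the potential $u$ of the discrete density, whose value on the
element $T_j$ we call $\bx_j$. Away from the support of the data, the Galerkin
equations say that $u$ has mean zero on every element. The key observation is
that, on such an element,
\begin{equation}\label{eq:key}
\abs{\bx_j}\int_{T_j}\abs{u}\,ds\le C\int_{\omega_j}\abs{\nabla u}^2\,dy,
\end{equation}
where $\omega_j$ is a ball of the size of $T_j$. When the equation for $u$ is
tested with a cut-off function times $u$, the elements on which the cut-off is
constant contribute nothing, and \eqref{eq:key} bounds the contribution of all
others by the energy in a thin layer. If $u$ also has mean zero on the cubes
of a coarse grid, its energy therefore drops by a fixed factor across each
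layer. For $k$ layers, this amounts to $\mathcal O(k^d)$ linear constraints on
the data, and a matrix that is small on a subspace of codimension $r$ is close
to a matrix of rank $r$. The only results we quote are textbook properties of
the simple-layer potential, the Poincar\'e inequality, and the trace
inequality on a ball.

Apart from the treatment of the boundary term, this decay mechanism is known.
It is the hole-filling technique of Widman \cite{Wid71}, combined with
vanishing local averages as in the localization proofs of M{\aa}lqvist and
Peterseim \cite{MP14} and Owhadi \cite{Owh17}. The closest earlier argument is
that of Hauck, Ma, and Peterseim \cite[Section~2.1]{HMP26}, who prove the same
layerwise decay for exact solutions of $\operatorname{div}(A\nabla u)=0$. For
such solutions, the exponent $1/d$ is due to Ma \cite{Ma26}, and the exponent
$1/(d-1)$ was obtained by Jin \cite{Jin26} and in \cite{HMP26} from a
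determinant argument of Li and Wang \cite{LW00}. These results do not apply to
the potential of a Galerkin solution, which is neither harmonic across the
boundary nor zero on it. Our contribution is to show that \eqref{eq:key} is
all that is needed to close this gap, and that the result for the Cholesky
factor then follows from one matrix identity.

Section~\ref{sec:main} states the results, with the exponent $1/d$.
Sections~\ref{sec:decay} and~\ref{sec:inverse} contain the complete proof for
$\bV^{-1}$. The last two sections are supplements:
Section~\ref{sec:cholesky} treats the Cholesky factor, and
Section~\ref{sec:extension} improves the exponent to $1/(d-1)$.

\section{Main results}\label{sec:main}

Throughout, $d\in\{2,3\}$, and $\Gamma$ is the boundary of a bounded Lipschitz
polygon or polyhedron $\Omega\subset\R^d$. If $d=2$, we assume
$\diam\Omega<1$. Let $\mathcal T_h=\{T_1,\dots,T_N\}$ be a conforming mesh of
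$\Gamma$ consisting of open segments or open triangles, with maximal diameter
$h$. The mesh is quasiuniform and shape regular, which we express by one
constant $\gamma$:
\begin{equation}\label{eq:mesh}
h^{d-1}\le\gamma\abs{T_j}\qquad\text{for all } j\in\cI:=\{1,\dots,N\}.
\end{equation}
The constants hidden in $\lesssim$ and $\simeq$ depend on $\Omega$, $d$, and
$\gamma$ only. In particular, $N\simeq h^{-(d-1)}$. With
$G(y)=-\frac1{2\pi}\log\abs y$ for $d=2$ and $G(y)=\frac1{4\pi\abs y}$ for
$d=3$, the Galerkin matrix is
\[
\bV_{ij}=\int_{T_i}\int_{T_j}G(y-z)\,ds_z\,ds_y,\qquad i,j\in\cI .
\]
It is symmetric and positive definite, and so are its principal submatrices
$\bV_{\cJ}:=\bV|_{\cJ\times\cJ}$ for nonempty $\cJ\subset\cI$.

\begin{definition}[clusters and admissibility]
A \emph{cluster} is a nonempty set $\tau\subset\cI$, and
$\Gamma_\tau:=\bigcup_{j\in\tau}\overline{T_j}$. Given $\eta>0$, we call a
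pair of clusters $(\tau,\sigma)$ \emph{$\eta$-admissible} if there are cubes
$B_\tau\supset\Gamma_\tau$ and $B_\sigma\supset\Gamma_\sigma$ with
\[
\min\{\diam B_\tau,\diam B_\sigma\}\le\eta\dist(B_\tau,B_\sigma).
\]
\end{definition}

\subsection{Approximation of the inverse}

We begin with a single block. The case of interest is $\cJ=\cI$. Other sets
$\cJ$ cause no extra work and will serve for the Cholesky factor.

\begin{theorem}\label{th:block}
Let $(\tau,\sigma)$ be $\eta$-admissible and
$\tau\cup\sigma\subset\cJ\subset\cI$. For each $k\in\mathbb N_0$, there is a
matrix $\mathbf R$ of rank at most $C_{\rm dim}(1+\eta)^dk^d$ with
\[
\norm{\bV_{\cJ}^{-1}|_{\tau\times\sigma}-\mathbf R}_2
\le C_{\rm apx}N^{d/(d-1)}e^{-k}.
\]
Here $C_{\rm dim},C_{\rm apx}>0$ depend only on $\Omega$, $d$, and $\gamma$.
\end{theorem}

\begin{definition}[cluster trees and blockwise rank]
A \emph{cluster tree} $\tree$ is a binary tree of clusters with root $\cI$ in
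which every cluster that is not a leaf is the disjoint union of its two sons.
The root has level $0$, and $\treedepth(\tree)$ is the largest level. A
partition $P$ of $\cI\times\cI$ into blocks $\tau\times\sigma$ is \emph{based
on} $\tree$ if all these $\tau$ and $\sigma$ belong to $\tree$. Its \emph{far
field} $P_{\rm far}$ consists of the $\eta$-admissible pairs in $P$. The
\emph{sparsity constant} $C_{\rm sp}$ is the largest number of pairs in
$P_{\rm far}$ that have the same first cluster or the same second cluster. A
matrix has \emph{blockwise rank $r$} if all its far-field blocks have rank at
most $r$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\eta>0$, and let $P$ be a partition based on a cluster tree $\tree$. For
each $r\in\mathbb N$, there is a matrix $\bW_{\cH}$ of blockwise rank $r$ with
\[
\norm{\bV^{-1}-\bW_{\cH}}_2
\le C\,C_{\rm sp}N^{d/(d-1)}\treedepth(\tree)\,e^{-br^{1/d}}.
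\]
Here $C$ depends only on $\Omega$, $d$, $\gamma$, and $b>0$ only on $\Omega$,
$d$, $\gamma$, $\eta$.
\end{theorem}

\begin{remark}
Theorem~\ref{th:main} contains the main result \cite[Theorem~2.7]{FMP16},
which has the larger factors $N^{(d+2)/(d-1)}$ and $e^{-br^{1/(d+1)}}$. The
block estimate \cite[Theorem~2.4]{FMP16} asserts, for $q\in(0,1)$ and
$k\in\mathbb N$, the error $C_{\rm apx}N^{(d+2)/(d-1)}q^k$ with rank at most
$C_{\rm dim}(2+\eta)^dq^{-d}k^{d+1}$. It follows from Theorem~\ref{th:block}
applied with $k':=\lceil k\log(1/q)\rceil$, because $e^{-k'}\le q^k$ and
$k'\le k(1+\log(1/q))\le k/q$.
\end{remark}

\subsection{Approximation of the Cholesky factor}

The next result contains \cite[Theorem~2.11]{FMP16}, where the exponent is
$1/(d+1)$ and the factor $N^{1/(d-1)}$ is replaced by
$\sqrt{\kappa_2(\bV)}\,N^{3/(2d-2)}$, with $\kappa_2$ the spectral condition
number.

\begin{theorem}\label{th:chol}
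In the setting of Theorem~\ref{th:main}, let the elements be numbered so that
every cluster in $\tree$ consists of consecutive indices, and let $\bC$ be the
lower triangular Cholesky factor of $\bV$. For each $r\in\mathbb N$, there is
a lower triangular matrix $\bC_{\cH}$ of blockwise rank $r$ with
\[
\frac{\norm{\bC-\bC_{\cH}}_2}{\norm{\bC}_2}\le\varepsilon,
\qquad
\frac{\norm{\bV-\bC_{\cH}\bC_{\cH}^T}_2}{\norm{\bV}_2}
\le2\varepsilon+\varepsilon^2,
\]
where
$\varepsilon:=C\,C_{\rm sp}N^{1/(d-1)}\treedepth(\tree)\,e^{-br^{1/d}}$.
The constants $C$ and $b$ have the same dependencies as in
Theorem~\ref{th:main}.
\end{theorem}

\section{Local decay on subspaces of low codimension}\label{sec:decay}

For $\bx\in\R^N$, let $\phi_{\bx}$ be the function with value $\bx_j$ on
$T_j$, and let
\[
u_{\bx}(y):=\int_\Gamma G(y-z)\phi_{\bx}(z)\,ds_z,\qquad y\in\R^d,
\]
be its potential. We use the following classical facts, for which see
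\cite[Chapters~6 and~8]{McL00} or \cite[Chapter~6]{Ste08}. The simple-layer
potential maps $H^{-1/2}(\Gamma)$ continuously into $H^1_{\rm loc}(\R^d)$. It
is harmonic off $\Gamma$, and its normal derivative jumps across $\Gamma$ by
minus the density. Its trace is the simple-layer operator
$V:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$, which is bounded and, under our
assumptions on $\Omega$, elliptic. Thus $\int_{T_j}u_{\bx}\,ds=(\bV\bx)_j$,
and
\begin{equation}\label{eq:weak}
\int_{\R^d}\nabla u_{\bx}\cdot\nabla v\,dy=\sum_{j\in\cI}\bx_j\int_{T_j}v\,ds
\end{equation}
for all compactly supported $v\in H^1(\R^d)$. On the fixed bounded set
$\Omega^*:=\{y:\dist(y,\Gamma)<\diam\Omega\}$, continuity and ellipticity give
\begin{equation}\label{eq:energy}
\norm{\nabla u_{\bx}}_{L^2(\Omega^*)}^2
\lesssim\norm{\phi_{\bx}}_{H^{-1/2}(\Gamma)}^2\lesssim\bx^T\bV\bx .
\end{equation}

The goal of this section is the following statement.

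\begin{proposition}\label{prop:decay}
There is $\theta\in(0,1)$, depending only on $\Omega$, $d$, and $\gamma$, with
the following property. Let $\tau,\sigma$ be clusters with
$\diam\Gamma_\tau\le\eta\dist(\Gamma_\tau,\Gamma_\sigma)$, and let $X$ be a
subspace of $\R^N$ such that
\begin{equation}\label{eq:X}
\bx_j\,(\bV\bx)_j=0\qquad\text{for all }\bx\in X\text{ and }j\notin\sigma .
\end{equation}
Then, for each $k\in\mathbb N_0$, there is a subspace $X_k$ of codimension
$\lesssim(1+\eta)^dk^d$ in $X$ such that
\begin{equation}\label{eq:decay}
h^d\norm{\bx|_\tau}_2^2\lesssim\theta^k\,\bx^T\bV\bx
\qquad\text{for all }\bx\in X_k .
\end{equation}
\end{proposition}

We first prove \eqref{eq:key}, then the decay across one layer, and finally
the proposition.

\subsection{Estimates on a single element}

Let $z_j$ be the midpoint ($d=2$) or the incenter ($d=3$) of $T_j$, and let
$\omega_j\subset\R^d$ be the open ball of radius $h$ about $z_j$. Then
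$T_j\subset\omega_j\subset\Omega^*$. Moreover,
\begin{equation}\label{eq:separation}
\dist(z_j,\Gamma\setminus T_j)\ge ch
\end{equation}
for some $c=c(\Omega,\gamma)\in(0,1)$. Indeed, since $\Gamma$ is compact and
locally a Lipschitz graph, there are $r_0,\Lambda>0$ such that any
$y,z\in\Gamma$ with $\abs{y-z}<r_0$ are joined by a curve in $\Gamma$ of
length at most $\Lambda\abs{y-z}$. A curve from $z_j$ that leaves $T_j$ is at
least as long as the inradius of $T_j$, which is at least $h/(2\gamma)$ by
\eqref{eq:mesh}. So the distance in \eqref{eq:separation} is at least
$\min\{r_0,h/(2\gamma\Lambda)\}\gtrsim h$.

By \eqref{eq:separation}, the centers $z_j$ are at least $ch$ apart. Hence the
balls $\omega_j$ have \emph{bounded overlap}: no point lies in more than
$(1+2/c)^d$ of them.

\begin{lemma}\label{lem:element}
Let $\bx\in\R^N$, $u=u_{\bx}$, and $j\in\cI$. Then
\begin{enumerate}
\item[(i)] $h^{d/2}\abs{\bx_j}\lesssim\norm{\nabla u}_{L^2(\omega_j)}$;
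\item[(ii)] if $\bx_j(\bV\bx)_j=0$, then
$\abs{\bx_j}\,\norm{u}_{L^1(T_j)}\lesssim\norm{\nabla u}_{L^2(\omega_j)}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We test \eqref{eq:weak} with a bubble function, as is customary in a
posteriori error analysis \cite{Ver13}. Let $v(y):=\max\{0,ch-\abs{y-z_j}\}$.
By \eqref{eq:separation}, the set $\Gamma\cap\{v>0\}$ is a flat
$(d-1)$-dimensional disc of radius $ch$ in $T_j$. Therefore
\[
h^d\abs{\bx_j}\simeq\Bigl|\bx_j\int_{T_j}v\,ds\Bigr|
=\Bigl|\int_{\omega_j}\nabla u\cdot\nabla v\,dy\Bigr|
\lesssim h^{d/2}\norm{\nabla u}_{L^2(\omega_j)} .
\]

(ii) We may assume $\bx_j\ne0$, so that $\int_{T_j}u\,ds=0$. Let $\bar u$ be
the mean of $u$ over $\omega_j$. Then
$\abs{T_j}\abs{\bar u}=\abs{\int_{T_j}(u-\bar u)\,ds}
\le\norm{u-\bar u}_{L^1(T_j)}$. The element $T_j$ lies in the intersection
$\Sigma_j$ of $\omega_j$ with a hyperplane through its center. The trace and
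Poincar\'e inequalities on the unit ball, scaled to $\omega_j$, give
\[
\norm{u}_{L^1(T_j)}\le2\norm{u-\bar u}_{L^1(\Sigma_j)}
\lesssim h^{d/2}\norm{\nabla u}_{L^2(\omega_j)} .
\]
Multiply by $\abs{\bx_j}$ and use (i).
\end{proof}

Part (i) is an elementwise counterpart of \cite[Lemma~3.8]{FMP16}. Squaring
it, summing over $j$, and using bounded overlap and \eqref{eq:energy}, we
obtain
\begin{equation}\label{eq:lower}
h^d\norm{\bx}_2^2\lesssim\bx^T\bV\bx\qquad\text{for all }\bx\in\R^N .
\end{equation}

\subsection{Decay of the energy across layers}

Let $\tau$, $\sigma$, and $X$ be as in Proposition~\ref{prop:decay}, and let
$k\ge1$. Put
\[
\delta:=\dist(\Gamma_\tau,\Gamma_\sigma)>0,\qquad
H:=\frac{\delta}{5(k+1)},\qquad\varrho(y):=\dist(y,\Gamma_\tau),
\]
and, for $\ell=0,\dots,k$,
\[
D_\ell:=\{y\in\R^d:\varrho(y)<5(\ell+1)H\},\qquad
E_\ell(\bx):=\norm{\nabla u_{\bx}}_{L^2(D_\ell)}^2 .
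\]
The largest of these sets, $D_k=\{\varrho<\delta\}$, lies in $\Omega^*$ and
does not meet $\Gamma_\sigma$. Tile $\R^d$ by a Cartesian grid of closed cubes
of diameter $H$. For $\ell=1,\dots,k$, let $\cK_\ell$ be the set of cubes
contained in the layer $A_\ell:=D_\ell\setminus D_{\ell-1}$. Since $D_k$ lies
in a ball of radius $(1+\eta)\delta$, a comparison of volumes shows
\begin{equation}\label{eq:count}
M:=\sum_{\ell=1}^k\#\cK_\ell
\lesssim\Bigl(\frac{(1+\eta)\delta}{H}\Bigr)^d\lesssim(1+\eta)^dk^d .
\end{equation}

The next lemma is the analogue of \cite[(8)]{HMP26} for discrete potentials.

\begin{lemma}\label{lem:layer}
Assume $h\le H$, and let $1\le\ell\le k$. If $\bx\in X$ satisfies
$\int_Ku_{\bx}\,dy=0$ for all $K\in\cK_\ell$, then
\[
E_{\ell-1}(\bx)\le\theta E_\ell(\bx),
\]
where $\theta\in(0,1)$ depends only on $\Omega$, $d$, and $\gamma$.
\end{lemma}

\begin{proof}
Write $u=u_{\bx}$, and define a cut-off function and its transition zone by
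\[
\zeta:=\min\{1,\max\{0,5\ell+3-\varrho/H\}\},\qquad
S:=\{(5\ell+2)H\le\varrho\le(5\ell+3)H\}.
\]
Then $\zeta=1$ on $D_{\ell-1}$, $\zeta=0$ outside $D_\ell$, and
$\abs{\nabla\zeta}\le1/H$. Outside $S$, the function $\zeta$ is locally
constant. Every point at distance less than $2H$ from $S$ belongs to $A_\ell$.
Hence every cube that meets $S$ belongs to $\cK_\ell$, and
$\omega_j\subset A_\ell$ whenever $T_j$ meets $S$. Testing \eqref{eq:weak}
with $v=\zeta u$ gives
\begin{equation}\label{eq:test}
E_{\ell-1}(\bx)\le\int_{\R^d}\zeta\abs{\nabla u}^2\,dy
=\sum_{j\in\cI}\bx_j\int_{T_j}\zeta u\,ds
-\int_Su\,\nabla\zeta\cdot\nabla u\,dy .
\end{equation}

In the sum, the terms with $j\in\sigma$ vanish, because $\zeta=0$ on
$\Gamma_\sigma$. If $j\notin\sigma$ and $T_j$ does not meet $S$, then $\zeta$
is constant on $T_j$, and the term is a multiple of $\bx_j(\bV\bx)_j=0$. Each
remaining term is $\lesssim\norm{\nabla u}_{L^2(\omega_j)}^2$ by
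Lemma~\ref{lem:element}(ii), with $\omega_j\subset A_\ell$. By bounded
overlap, the sum is $\lesssim\norm{\nabla u}_{L^2(A_\ell)}^2$.

By the Poincar\'e inequality on each cube, the modulus of the last integral in
\eqref{eq:test} is at most
\[
\frac1H\sum_{K\in\cK_\ell}\norm{u}_{L^2(K)}\norm{\nabla u}_{L^2(K)}
\lesssim\norm{\nabla u}_{L^2(A_\ell)}^2 .
\]
Altogether, $E_{\ell-1}(\bx)\le C_0\,(E_\ell(\bx)-E_{\ell-1}(\bx))$ with
$C_0=C_0(\Omega,d,\gamma)>0$. This is the claim with $\theta:=C_0/(1+C_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
For $k=0$, take $X_0:=X$ and use \eqref{eq:lower}. Let $k\ge1$.

\textbf{Case 1:} $h\le H$. Let $X_k$ consist of all $\bx\in X$ with
$\int_Ku_{\bx}\,dy=0$ for every $K\in\cK_1\cup\dots\cup\cK_k$. Its codimension
is at most the number $M$ in \eqref{eq:count}. We have $\omega_j\subset D_0$
for $j\in\tau$. So Lemma~\ref{lem:element}(i), bounded overlap,
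Lemma~\ref{lem:layer}, and \eqref{eq:energy} give, for $\bx\in X_k$,
\begin{equation}\label{eq:chain}
h^d\norm{\bx|_\tau}_2^2\lesssim E_0(\bx)\le\theta^kE_k(\bx)
\lesssim\theta^k\,\bx^T\bV\bx .
\end{equation}

\textbf{Case 2:} $h>H$. Take $X_k:=\{\bx\in X:\bx|_\tau=0\}$, for which
\eqref{eq:decay} is trivial. Since $\Gamma$ lies in finitely many hyperplanes,
$\abs{\Gamma_\tau}\lesssim(\diam\Gamma_\tau)^{d-1}\le(\eta\delta)^{d-1}$. By
\eqref{eq:mesh}, the codimension of $X_k$ is at most
\begin{equation}\label{eq:small}
\#\tau\lesssim(\eta\delta/h)^{d-1}\le(\eta\delta/H)^{d-1}
\lesssim(1+\eta)^dk^{d-1},
\end{equation}
which is within the asserted bound.
\end{proof}

\section{Proof of the approximation results for the inverse}
\label{sec:inverse}

What remains is linear algebra.

\begin{proof}[Proof of Theorem~\ref{th:block}]
Since $\bV_{\cJ}^{-1}$ is symmetric, we may exchange $\tau$ and $\sigma$ if
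necessary and assume $\diam\Gamma_\tau\le\eta\dist(\Gamma_\tau,\Gamma_\sigma)$.
Put $\mathbf A:=\bV_{\cJ}^{-1}|_{\tau\times\sigma}$. For
$\mathbf f\in\R^\sigma$, define $\bx=\bx(\mathbf f)\in\R^N$ by
\[
\bx|_{\cJ}:=\bV_{\cJ}^{-1}|_{\cJ\times\sigma}\,\mathbf f,\qquad
\bx|_{\cI\setminus\cJ}:=0 .
\]
Then $\bx|_\tau=\mathbf A\mathbf f$, $(\bV\bx)|_\sigma=\mathbf f$, and
$(\bV\bx)|_{\cJ\setminus\sigma}=0$. In particular, the space
$X:=\{\bx(\mathbf f):\mathbf f\in\R^\sigma\}$ satisfies \eqref{eq:X}. Moreover,
$\bx^T\bV\bx=\mathbf f^T\bx|_\sigma\le\norm{\mathbf f}_2\norm{\bx}_2$, which
together with \eqref{eq:lower} yields
$\bx^T\bV\bx\lesssim h^{-d}\norm{\mathbf f}_2^2$.

Let $m$ be the least integer with $\theta^m\le e^{-2}$, and apply
Proposition~\ref{prop:decay} with $mk$ in place of $k$. The subspace
$F:=\{\mathbf f:\bx(\mathbf f)\in X_{mk}\}$ of $\R^\sigma$ has codimension
$\lesssim(1+\eta)^dk^d$, and
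\[
\norm{\mathbf A\mathbf f}_2\lesssim h^{-d}e^{-k}\norm{\mathbf f}_2
\qquad\text{for all }\mathbf f\in F .
\]
Let $\mathbf Q$ be the orthogonal projection onto $F$. The rank of
$\mathbf R:=\mathbf A(\mathbf I-\mathbf Q)$ is at most the codimension of $F$,
and $\norm{\mathbf A-\mathbf R}_2=\norm{\mathbf A\mathbf Q}_2
\lesssim h^{-d}e^{-k}\simeq N^{d/(d-1)}e^{-k}$.
\end{proof}

The passage from blocks to the whole matrix is standard, cf.\
\cite[Lemma~6.5.8]{Hac15}. We include the version that we need.

\begin{lemma}\label{lem:sum}
Let $P$ be based on $\tree$. Suppose that $\mathbf M\in\R^{N\times N}$
vanishes outside the far-field blocks and that
$\norm{\mathbf M|_{\tau\times\sigma}}_2\le\mu$ for all
$(\tau,\sigma)\in P_{\rm far}$. Then
$\norm{\mathbf M}_2\le C_{\rm sp}\treedepth(\tree)\,\mu$.
\end{lemma}

\begin{proof}
For $\bx,\by\in\R^N$, the Cauchy--Schwarz inequality gives
\[
\abs{\by^T\mathbf M\bx}\le\mu
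\Bigl(\sum_{(\tau,\sigma)\in P_{\rm far}}\norm{\by|_\tau}_2^2\Bigr)^{1/2}
\Bigl(\sum_{(\tau,\sigma)\in P_{\rm far}}\norm{\bx|_\sigma}_2^2\Bigr)^{1/2}.
\]
Each cluster occurs at most $C_{\rm sp}$ times in each sum. The root does not
occur, because the clusters of an admissible pair are disjoint. Since clusters
on the same level are disjoint, the two sums are at most
$C_{\rm sp}\treedepth(\tree)$ times $\norm{\by}_2^2$ and $\norm{\bx}_2^2$,
respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $b:=(C_{\rm dim}(1+\eta)^d)^{-1/d}$ and $k:=\lfloor br^{1/d}\rfloor$. The
matrix $\mathbf R$ of Theorem~\ref{th:block} then has rank at most $r$, and
\begin{equation}\label{eq:rank-r}
\norm{\bV_{\cJ}^{-1}|_{\tau\times\sigma}-\mathbf R}_2
\le e\,C_{\rm apx}N^{d/(d-1)}e^{-br^{1/d}} .
\end{equation}
Take $\cJ=\cI$, and form $\bW_{\cH}$ by replacing each far-field block of
$\bV^{-1}$ with the corresponding $\mathbf R$. Lemma~\ref{lem:sum}, applied to
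$\bV^{-1}-\bW_{\cH}$, gives the assertion.
\end{proof}

\section{The Cholesky factor: Proof of Theorem~\ref{th:chol}}
\label{sec:cholesky}

Earlier proofs approximate Schur complements and recurse over the cluster tree
\cite{Beb07,GKL09,FMP16}. Since Theorem~\ref{th:block} covers all principal
submatrices, we can use the following identity instead.

\begin{lemma}\label{lem:chol}
Let $\tau,\sigma$ be clusters of consecutive indices with
$\max\sigma<\min\tau$, and let $\cJ:=\{1,\dots,\max\sigma\}\cup\tau$. Then
\[
\bC|_{\tau\times\sigma}
=\mathbf B_1\,\bigl(\bV_{\cJ}^{-1}|_{\tau\times\sigma}\bigr)\,\mathbf B_2
\]
with matrices satisfying $\norm{\mathbf B_1}_2\le\norm{\bV}_2$ and
$\norm{\mathbf B_2}_2\le\norm{\bC}_2$.
\end{lemma}

\begin{proof}
We indicate blocks by subscripts. Let $\bV_{\cJ}=\bL\bL^T$ be the Cholesky
factorization, and let $\alpha:=\{1,\dots,\max\sigma\}$. As $\alpha$ is an
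initial segment of both $\cI$ and $\cJ$, we have
\[
\bC_{\alpha\alpha}\bC_{\alpha\alpha}^T=\bV_{\alpha\alpha}
=\bL_{\alpha\alpha}\bL_{\alpha\alpha}^T,\qquad
\bC_{\tau\alpha}\bC_{\alpha\alpha}^T=\bV_{\tau\alpha}
=\bL_{\tau\alpha}\bL_{\alpha\alpha}^T .
\]
Uniqueness of the Cholesky factor gives $\bC_{\alpha\alpha}=\bL_{\alpha\alpha}$,
and hence $\bC_{\tau\sigma}=\bL_{\tau\sigma}$. With $\bW:=\bV_{\cJ}^{-1}$, the
matrix $\bW\bL=\bL^{-T}$ is upper triangular, so its $\tau\times\sigma$ block
vanishes:
\[
\bW_{\tau\sigma}\bL_{\sigma\sigma}+\bW_{\tau\tau}\bL_{\tau\sigma}=0 .
\]
This is the asserted identity with $\mathbf B_1:=-(\bW_{\tau\tau})^{-1}$ and
$\mathbf B_2:=\bL_{\sigma\sigma}$. The bounds follow from
$\lambda_{\min}(\bW_{\tau\tau})\ge\lambda_{\min}(\bW)\ge1/\norm{\bV}_2$ and
$\norm{\bL}_2^2=\norm{\bV_{\cJ}}_2\le\norm{\bV}_2=\norm{\bC}_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chol}]
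The boundedness of $V$ gives
$\bx^T\bV\bx\lesssim\norm{\phi_{\bx}}_{L^2(\Gamma)}^2\le h^{d-1}\norm{\bx}_2^2$,
so $\norm{\bV}_2\lesssim N^{-1}$. If $(\tau,\sigma)\in P_{\rm far}$, then
$\tau$ and $\sigma$ are disjoint sets of consecutive indices. Either $\tau$
precedes $\sigma$ and $\bC|_{\tau\times\sigma}=0$, or Lemma~\ref{lem:chol}
applies. In the second case, we replace $\bC|_{\tau\times\sigma}$ with
$\mathbf B_1\mathbf R\mathbf B_2$, where $\mathbf R$ is taken from
\eqref{eq:rank-r}. The new block has rank at most $r$, and its error is
$\lesssim N^{1/(d-1)}e^{-br^{1/d}}\norm{\bC}_2$. The resulting matrix
$\bC_{\cH}$ is lower triangular, and Lemma~\ref{lem:sum}, applied to
$\mathbf M:=\bC-\bC_{\cH}$, gives the first estimate. The second follows from
$\bV-\bC_{\cH}\bC_{\cH}^T=\mathbf M\bC^T+\bC\mathbf M^T-\mathbf M\mathbf M^T$
and $\norm{\bC}_2^2=\norm{\bV}_2$.
\end{proof}

\section{Extension: the exponent $1/(d-1)$}\label{sec:extension}

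The experiments in \cite[Section~7]{FMP16} show errors that behave like
$e^{-br}$ for $d=2$ and like $e^{-b\sqrt r}$ for $d=3$. Upper bounds with these
rates follow if, instead of imposing the constraints of all layers at once, we
combine Lemma~\ref{lem:layer} with the determinant argument of Li and Wang
\cite{LW00}, in the layerwise form of \cite[Section~2.1]{HMP26}.

\begin{theorem}
With other constants of the same dependencies, Theorem~\ref{th:block} holds
with the rank bound $C_{\rm dim}(1+\eta)^dk^{d-1}$, and
Theorems~\ref{th:main} and~\ref{th:chol} hold with $e^{-br^{1/(d-1)}}$ in place
of $e^{-br^{1/d}}$.
\end{theorem}

\begin{proof}
We show that Proposition~\ref{prop:decay} holds with codimension
$\lesssim(1+\eta)^dk^{d-1}$ and with $\sqrt\theta$ in place of $\theta$. The
proofs in Sections~\ref{sec:inverse} and~\ref{sec:cholesky} then apply with
$b:=(C_{\rm dim}(1+\eta)^d)^{-1/(d-1)}$ and $k:=\lfloor br^{1/(d-1)}\rfloor$.

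In view of \eqref{eq:small}, only Case~1 has to be changed. Diagonalizing the
quadratic form $E_0-\theta^{k/2}E_k$, we split $X=X^+\oplus X^-$ so that this
form is positive definite on $X^+$ and nonpositive on $X^-$. On $X_k:=X^-$,
the estimate \eqref{eq:chain} holds with $\theta^{k/2}$ in place of
$\theta^k$. It remains to bound $n:=\dim X^+$, and we may assume $n\ge1$.

On $X^+$, the forms $E_0\le\dots\le E_k$ are positive definite. Let
$\bG_0,\dots,\bG_k$ be their matrices in a fixed basis of $X^+$. The
eigenvalues of $\bG_\ell^{-1}\bG_{\ell-1}$ lie in $(0,1]$. By
Lemma~\ref{lem:layer} and the min-max principle, at most $\#\cK_\ell$ of them
exceed $\theta$. On the other hand, all eigenvalues of $\bG_k^{-1}\bG_0$ exceed
$\theta^{k/2}$ by the choice of $X^+$. Hence
\[
\theta^{nk/2}\le\det(\bG_k^{-1}\bG_0)
=\prod_{\ell=1}^k\det(\bG_\ell^{-1}\bG_{\ell-1})
\le\prod_{\ell=1}^k\theta^{\,n-\#\cK_\ell}=\theta^{\,nk-M}.
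\]
Thus $n\le2M/k\lesssim(1+\eta)^dk^{d-1}$ by \eqref{eq:count}.
\end{proof}

\begin{thebibliography}{HMP26}

\bibitem[Beb07]{Beb07}
M.~Bebendorf, \emph{Why finite element discretizations can be factored by
triangular hierarchical matrices}, SIAM J. Numer. Anal. \textbf{45} (2007),
1472--1494.

\bibitem[BH03]{BH03}
M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients}, Numer. Math. \textbf{95} (2003), 1--28.

\bibitem[B\"or10]{Boe10}
S.~B\"orm, \emph{Approximation of solution operators of elliptic partial
differential equations by $\mathcal H$- and $\mathcal H^2$-matrices},
Numer. Math. \textbf{115} (2010), 165--193.

\bibitem[FMP15]{FMP15}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\mathcal H$-matrix
approximability of the inverses of FEM matrices}, Numer. Math. \textbf{131}
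(2015), 615--642.

\bibitem[FMP16]{FMP16}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of
$\mathcal H$-matrix approximants to the inverses of BEM matrices: the
simple-layer operator}, Math. Comp. \textbf{85} (2016), 119--152;
arXiv:1311.5028.

\bibitem[FMP17]{FMP17}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of
$\mathcal H$-matrix approximants to the inverse of BEM matrices: the
hyper-singular integral operator}, IMA J. Numer. Anal. \textbf{37} (2017),
1211--1244; arXiv:1503.01943.

\bibitem[FMP22]{FMP22}
M.~Faustmann, J.~M. Melenk, and M.~Parvizi, \emph{Caccioppoli-type estimates
and $\mathcal H$-matrix approximations to inverses for FEM-BEM couplings},
Numer. Math. \textbf{150} (2022), 849--892.

\bibitem[GKL09]{GKL09}
L.~Grasedyck, R.~Kriemann, and S.~Le~Borne, \emph{Domain decomposition based
$\mathcal H$-LU preconditioning}, Numer. Math. \textbf{112} (2009), 565--600.

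\bibitem[Hac99]{Hac99}
W.~Hackbusch, \emph{A sparse matrix arithmetic based on $\mathcal H$-matrices.
Part~I: Introduction to $\mathcal H$-matrices}, Computing \textbf{62} (1999),
89--108.

\bibitem[Hac15]{Hac15}
W.~Hackbusch, \emph{Hierarchical matrices: algorithms and analysis}, Springer,
2015.

\bibitem[HMP26]{HMP26}
M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic
functions and the super-localization conjecture}, arXiv:2610.25230, 2026.

\bibitem[Jin26]{Jin26}
K.~Jin, \emph{Local approximation widths for elliptic equations with
measurable coefficients}, manuscript, 2026, as cited in \cite{HMP26}.

\bibitem[KM19]{KM19}
M.~Karkulik and J.~M. Melenk, \emph{$\mathcal H$-matrix approximability of
inverses of discretizations of the fractional Laplacian}, Adv. Comput. Math.
\textbf{45} (2019), 2893--2919; arXiv:1808.04274.

\bibitem[LW00]{LW00}
P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions},
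Ann. of Math. (2) \textbf{152} (2000), 645--658.

\bibitem[Ma26]{Ma26}
C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and
low-rank approximations to multiscale PDEs}, Found. Comput. Math. \textbf{26}
(2026), 1699--1758.

\bibitem[McL00]{McL00}
W.~McLean, \emph{Strongly elliptic systems and boundary integral equations},
Cambridge University Press, 2000.

\bibitem[MP14]{MP14}
A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale
problems}, Math. Comp. \textbf{83} (2014), 2583--2603.

\bibitem[Owh17]{Owh17}
H.~Owhadi, \emph{Multigrid with rough coefficients and multiresolution
operator decomposition from hierarchical information games}, SIAM Rev.
\textbf{59} (2017), 99--149.

\bibitem[Ste08]{Ste08}
O.~Steinbach, \emph{Numerical approximation methods for elliptic boundary
value problems}, Springer, 2008.

\bibitem[Ver13]{Ver13}
R.~Verf\"urth, \emph{A posteriori error estimation techniques for finite
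element methods}, Oxford University Press, 2013.

\bibitem[Wid71]{Wid71}
K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems},
Manuscripta Math. \textbf{5} (1971), 299--308.

\end{thebibliography}

\end{document}
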